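# How Fast Can a State-Space Model Learn in Context? A Sharp Law in State Size and Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

HiPPO-Prophecy gives fixed weights with which a linear state-space model (SSM) predicts the next value of a signal in context. We determine how much any other choice of weights can achieve. For white signals occupying a fraction $\beta$ of the frequency circle, we find the optimal average squared error of an $N$-state SSM over a context of length $T$. The formula holds up to constant factors for all $N$ and $T$. The lower bound covers all weights, including unstable ones, and an explicit stable construction attains it. The best possible rate is $T^{-(1-\beta)}$, and reaching it takes $\pi^{-2}\log T\log\log T+O(\log T)$ states. A position-dependent readout achieves $1/T$ on the same signals. We also show that no fixed SSM, even with infinitely many states, drives this error to zero as the context grows.

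## 1 Introduction

A sequence model learns in context when it uses the observed part of a new sequence to predict the rest, with its weights held fixed [1]. Arangath Joseph, Haefeli, Liniger and Gulcehre [2] proposed a mechanism for this in SSMs, called HiPPO-Prophecy. They read an estimate of the input's derivative from a HiPPO memory [3] and discretize it to predict the next sample. Their error bound concerns the continuous-time derivative. For the discrete predictor they report experiments on band-limited white signals, in which larger states are more accurate but take longer to settle. This raises the question of what the best weights achieve when accuracy and settling are both counted.

Earlier work treats parts of this question. Rosenblatt [4] and his successors [5, 6] study the best linear predictor from $k$ past samples. Its coefficients change with $k$, whereas an SSM must use one convolution kernel at every position. Dokuchaev [7] constructs time-invariant predictors that use an infinite past. Marsden and Hazan [8] balance the accuracy of Chebyshev filters against the size of their coefficients to obtain regret upper bounds. Song [9] proves matching bounds on the state size needed for stationary forecasting with algebraically decaying memory. Saqib and Padoan [10] characterize when a linear reservoir is exact after its transient. We know of no earlier determination of the optimal loss, transient included, as a joint function of state size and context length.

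Two classical ideas underlie our proofs. One is the "waterbed" use of Jensen's formula, familiar from Bode's sensitivity integral and from noise shaping [11]. The other is the extremal rational functions of Zolotarev and Cauer (see [12]), together with Gonchar's potential-theoretic view of them [13]. Our contributions are the following.

- A formula, up to constants, for the optimal loss on band-limited signals at every $N$ and $T$, with a matching weight construction and a sharp threshold for the state size. (§3)
- The optimal loss without a limit on state size for every stationary signal, within a factor $2e$. (§3)
- Examples showing that late accuracy forces a large transient, that no fixed SSM is consistent, and that time invariance can cost exponentially in context length. (§4)

## 2 SSMs and Prediction Theory

We use the discrete architecture of [2] with arbitrary real weights and state $x_k\in\mathbb R^N$:

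$$x_{k+1}=\mathbf Ax_k+\mathbf Bu_k,\qquad \hat u_{k+1}=\mathbf Cx_{k+1}+\mathbf Du_k,\qquad x_0=0,\quad \hat u_0=0. \tag{1}$$

This includes stacks of linear layers with $N$ states in total.

We identify $\theta\in[-\pi,\pi]$ with $e^{i\theta}$ and write $dm=d\theta/2\pi$. The input is real, centered and stationary, with $\mathbb E u_ju_k=\int e^{i(j-k)\theta}d\mu$ for an even probability measure $\mu$. The loss is

$$\ell_k=\mathbb E|u_k-\hat u_k|^2,\qquad \mathcal L_T=\frac1T\sum_{k=0}^{T-1}\ell_k .$$

Let $\mathcal L^*(N,T)$ be the infimum of $\mathcal L_T$ over all weights, which may depend on $T$ and $\mu$. Since the input is centered, a bias or a fixed nonzero initial state cannot lower the loss.

The *error series* of (1) is

$$a(z)=\sum_{j\ge0}a_jz^j=1-\mathbf Dz-z\,\mathbf C(\mathrm{Id}-z\mathbf A)^{-1}\mathbf B .$$

We have $u_k-\hat u_k=\sum_{j\le k}a_ju_{k-j}$. Thus $\ell_k=\int|S_k|^2d\mu$, where $S_k(z)=\sum_{j\le k}a_jz^j$.

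Conversely, let $P,Q$ be real polynomials of degree at most $N$ with $P(0)=Q(0)=1$. The companion realization of $(Q-P)/(zQ)$ is an $N$-state SSM with error series $P/Q$. It is stable if $Q$ has no zeros in the closed unit disc.

Let $K_r(\theta)=(1-r^2)/|1-re^{i\theta}|^2$ be the Poisson kernel. If $a$ is analytic in the unit disc, Parseval's identity applied to $\sum_kS_k(e^{i\omega})z^k=a(e^{i\omega}z)/(1-z)$ gives

$$(1-r^2)\sum_{k\ge0}r^{2k}|S_k(e^{i\omega})|^2=\int|a(re^{i\theta})|^2K_r(\theta-\omega)\,dm(\theta). \tag{2}$$

When $r^2=1-1/T$, we have $r^{2k}\ge1/e$ for $k<T$. Hence $\frac1T\sum_{k<T}|S_k(e^{i\omega})|^2$ is at most $e$ times (2).

Our main input is the stationary idealization of the **White Signal** of [2]. Fix $\Omega\in(0,\pi)$, put $I=[-\Omega,\Omega]$ and $\beta=\Omega/\pi$, and let $\mu$ be uniform on $I$. The signal $u_k=\sqrt2\cos(\omega k+\varphi)$ has the same covariance when $\omega\in I$ and the phase $\varphi$ are independent and uniform. So this is also the task of learning an unknown harmonic oscillator in context. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\Omega$.

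**Lemma 1 (Waterbed).** *On the White Signal, every real series with $a_0=1$ satisfies, for every $k$,*

$$\int|S_k|^2dm\le4\sum_{j\le k}\ell_j,\qquad \ell_k^{\,\beta}\Big(\frac4{1-\beta}\sum_{j\le k}\ell_j\Big)^{1-\beta}\ge1 .$$

*Proof.* We have $a_0^2=\ell_0$ and $|a_j|=\|S_j-S_{j-1}\|_{L^2(\mu)}\le\sqrt{\ell_j}+\sqrt{\ell_{j-1}}$. Squaring and summing gives the first claim. Since $S_k(0)=1$, Jensen's formula gives $\int\log|S_k|^2dm\ge0$. The second claim follows by applying concavity of the logarithm separately on $I$ and on its complement. ∎

## 3 Optimal In-Context Prediction with SSMs

We proceed in three steps. **(1)** We solve the problem with unlimited state. **(2)** We construct weights for a given state size. **(3)** We show that no weights do better.

**(1)** Szegő's theorem [14] states that, for a positive continuous weight $h$, the infimum of $\int|f|^2h\,dm$ over polynomials with $f(0)=1$ is $\exp\int\log h\,dm$. Real coefficients suffice when $h$ is even.

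**Proposition 2 (Unlimited state).** *Let $\mu$ be arbitrary, $T\ge2$ and $r^2=1-1/T$. Put $G_T=\exp\int\log(K_r*\mu)\,dm$. Then*

$$\tfrac12G_T\le\inf_N\mathcal L^*(N,T)\le e\,G_T .$$

*Proof.* For the upper bound, integrate (2) against $\mu$, take $a(z)=f(z/r)$, and apply Szegő's theorem with $h=K_r*\mu$.

For the lower bound, take any SSM and choose $k<T$ with $\ell_k\le\mathcal L_T$. The polynomial $S_k$, used as an error series, has loss $\ell_{\min(j,k)}$ at step $j$. By Szegő's theorem and (2),

$$G_T\le(1-r^2)\sum_{j\ge0}r^{2j}\ell_{\min(j,k)}\le\mathcal L_T+\ell_k\le2\mathcal L_T .\qquad∎$$

**(2)** For $b\in[\Omega,\pi]$ define

$$p(b)=\frac1\pi\int_b^\pi\sqrt{\frac{\cos b-\cos\theta}{\cos\Omega-\cos\theta}}\,d\theta,\qquad q(b)=\int_\Omega^b\sqrt{\frac{\cos\theta-\cos b}{\cos\Omega-\cos\theta}}\,d\theta,$$

and set

$$\Lambda(N,T)=\sup_{\Omega\le b\le\pi}T^{-p(b)}e^{-Nq(b)} .$$

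The function $p$ decreases from $1-\beta$ to $0$. The function $q$ increases from $0$ to $q(\pi)=2\log\cot(\Omega/4)$, as the substitution $y=\sin(\theta/2)$ shows.

**Proposition 3 (Construction).** *For all $N\ge0$ and $T\ge1$ there is a stable $N$-state SSM with*

$$\sup_{\omega\in I}\frac1T\sum_{k<T}|S_k(e^{i\omega})|^2\lesssim\Lambda(N,T).$$

*In particular, $\mathcal L_T\lesssim\Lambda(N,T)$ for every $\mu$ supported in $I$.*

The proof is in Appendix B. The error series is a filter of elliptic type, with one extra zero at each edge of the band. The squared gain of the elliptic factor rises by a factor of order $T$ between the frequencies $\Omega$ and $b$.

**(3)** Our main result says that this construction is optimal.

**Theorem 4 (Optimal loss).** *On the White Signal, for all $N\ge0$ and $T\ge1$,*

$$\mathcal L^*(N,T)\asymp\sup_{\Omega\le b\le\pi}T^{-p(b)}e^{-Nq(b)} .$$

The lower bound is proved in Appendix C. The difficulty is that the loss involves only truncations of $a$, whose degree is of order $T$ rather than $N$. We recover a rational function of degree at most $N+1$ by evaluating one truncation at two nearby frequencies. We then integrate its logarithm against a measure for which each pair of a zero and a pole can gain at most $q(b)$.

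**Corollary 5 (Context and state requirements).** *On the White Signal:*

1. *Every SSM has $\mathcal L_T\gtrsim T^{-(1-\beta)}+\tan^{2N}(\Omega/4)$. The first term is sharp as $N\to\infty$, and the second as $T\to\infty$.*
2. *As $T\to\infty$, state sizes $N=N(T)$ allow loss $T^{-(1-\beta)+o(1)}$ if and only if $N/\log T\to\infty$.*
3. *They allow loss $O(T^{-(1-\beta)})$ if and only if*
$$N\ge\frac1{\pi^2}\log T\,\log\log T-O(\log T).$$

*Proof.* The lower bounds in part 1 are the cases $b=\Omega$ and $b=\pi$. Since $p(b)>0$ for $b<\pi$, we have $\Lambda\to e^{-Nq(\pi)}$ as $T\to\infty$. The remaining claims follow from Lemma 8 in Appendix A, which states that

$$\log\big(T^{1-\beta}\Lambda(N,T)\big)\asymp(\log T)\,e^{-\pi^2N/\log T}.\qquad∎$$

The leading constant $1/\pi^2$ does not depend on the bandwidth.

## 4 Examples

**Discarding the transient.** The experiments of [2] score only the second half of the context. Suppose that the mean squared error there is at most $\varepsilon$ on the White Signal. Lemma 1, applied at the best position in that half, gives

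$$\sum_{k<T}\ell_k\ge\frac{1-\beta}4\,\varepsilon^{-\beta/(1-\beta)} .$$

At fixed $T$, driving this score to zero therefore makes the unscored errors diverge, whatever the weights. The exponent is sharp. Proposition 3 with large $N$ gives a score of $O(T^{\beta-1})$ and a total error of $O(T^\beta)$.

**One model for all context lengths.** The optimal weights depend on $T$. This is unavoidable even with infinitely many states, as we prove in Appendix D.

**Proposition 6 (No consistent kernel).** *For every real series $a$ with $a_0=1$, rational or not, the White Signal has $\limsup_{T\to\infty}\mathcal L_T>0$.*

The mean squared error on the second half cannot tend to zero either, since summing over dyadic blocks would then give $\mathcal L_T\to0$.

**Position-dependent and nonlinear readouts.** Let $\sigma_k^2$ be the error of the best linear predictor from $k$ samples. Rosenblatt proved that $\sigma_k^2$ decays geometrically when the spectral density is continuous and positive on a proper arc and zero elsewhere [4, 5].

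A shift register of length $N$ with a position-dependent readout attains $\ell_k=\sigma^2_{\min(k,N)}$. It therefore has $\mathcal L_T=O(1/T)$ on the White Signal with $N=O(\log T)$. This beats every model (1) by a factor of order at least $T^\beta$. For Gaussian inputs, the number of zero entries of the register almost surely reveals $\min(k,N)$, so a fixed nonlinear readout does equally well.

**An exponential gap in context length.** For $0<\alpha<1$, let $\mu$ have the even density $f$ that is proportional on $(0,\pi)$ to

$$\frac{e^{(2\theta-\pi)\phi(\theta)}}{\cosh\pi\phi(\theta)},\qquad\phi(\theta)=\frac\alpha2\cot\theta .$$

In this example constants depend on $\alpha$. Rosenblatt proved that $\sigma_k^2\asymp k^{-\alpha}$ [4, 5]. Position-dependent predictors thus reach average loss $\varepsilon$ with $T\asymp\varepsilon^{-1/\alpha}$.

For SSMs, note that $K_r\ge\eta:=1/(4T)$ when $r^2=1-1/T$. So $K_r=\eta+(1-\eta)\widetilde K$ for a probability kernel $\widetilde K$, and concavity of the logarithm gives

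$$\log G_T\ge\int\log\big(\eta+(1-\eta)f\big)\,dm\ge\int\log(f+1/T)\,dm-\log4 .$$

Since $\log f\ge-\pi\alpha|\cot\theta|-O(1)$, the right side is at least $-O(\log\log T)$ for large $T$. By Proposition 2, SSMs of any size need $T\ge\exp(\varepsilon^{-c})$ for small $\varepsilon$, where $c=c(\alpha)>0$.

## 5 Conclusions

Theorem 4 determines how far the predictor of [2] can be improved on band-limited signals by changing its basis, its discretization or its weights. A nearly logarithmic state already reaches the best rate. Further gains require giving up linearity or time invariance.

Our constants are not uniform in $\Omega$, and for heavily oversampled signals $T^\beta$ grows slowly. We therefore do not claim to predict the numerical errors reported in [2]. Bounds that are uniform as $\Omega\to0$, and the corresponding law for gated models, are left open.

## A The Functions $p$ and $q$

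### A.1 A test measure

For $|\xi|\le1$ and $|\zeta|=1$, put $\psi_\xi(\zeta)=\log|1-\xi\bar\zeta|$. These functions have $m$-mean zero and uniformly bounded $L^6(m)$ norms. Let $P\ne0$ be a polynomial of degree at most $n$. Factoring $P$ and reflecting its exterior zeros into the disc shows that, on the circle,

$$\log|P|-\int\log|P|\,dm\quad\text{is a sum of at most $n$ functions }\psi_\xi. \tag{3}$$

**Lemma 7.** *Let $b\in[\Omega,\pi]$ and $J=\{b\le|\theta|\le\pi\}$. There is a probability measure $d\nu=g\,dm$ on $I\cup J$ with the following properties.*

1. *$\nu(J)=p(b)$, and $\|g\|_{L^{3/2}(m)}\lesssim1$ uniformly in $b$.*
2. *The potential $U(\xi)=\int\psi_\xi\,d\nu$ equals a constant $U_I$ on $I$ and the constant $U_J=U_I+q(b)/2$ on $J$.*
3. *For nonzero polynomials $P,Q$ of degree at most $n$,*
$$\int\log|P/Q|^2\,d(\nu-m)\ge-n\,q(b).$$

*Proof.* For $b=\Omega$ take $\nu=m$. Otherwise define, for $|z|<1$ and $s=(z+1/z)/2$,

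$$F(z)^2=\frac{1-2z\cos b+z^2}{1-2z\cos\Omega+z^2}=1+\frac{\cos\Omega-\cos b}{s-\cos\Omega}.$$

Since $s\notin[-1,1]$, this avoids $(-\infty,0]$. The principal root $F$ is analytic, with $\operatorname{Re}F>0$ and $F(0)=1$. Moreover,

$$|F(z)|\le2\,|z-e^{i\Omega}|^{-1/2}|z-e^{-i\Omega}|^{-1/2},$$

so $F$ is bounded in the Hardy space $H^{3/2}$, uniformly in $b$. Put $g=\operatorname{Re}F$ on the circle. Then $\nu$ is a probability measure and

$$F(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta).$$

On the circle, $F^2=(\cos\theta-\cos b)/(\cos\theta-\cos\Omega)$. This is positive inside $I$ and $J$ and negative in the two gaps between them. Hence $\nu$ lives on $I\cup J$, and part 1 follows.

The potential $U$ is harmonic in the disc and symmetric under conjugation. It is continuous on the closed disc because $g\in L^{3/2}$. The integral formula for $F$ gives

$$U(\xi)=-\operatorname{Re}\int_0^\xi\frac{F(z)-1}{2z}\,dz,\qquad\text{so}\qquad\frac d{d\theta}U(e^{i\theta})=\tfrac12\operatorname{Im}F(e^{i\theta})$$

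away from $\pm\Omega$ and $\pm b$. In the upper half-disc $\operatorname{Im}s<0$, and therefore $\operatorname{Im}F>0$. Thus $U$ is constant on $I$ and on $J$, and increases by $q(b)/2$ along $(\Omega,b)$. This proves part 2.

By the maximum principle, $U_I\le U\le U_J$ on the closed disc. Since $U(0)=0$, we have $U_I\le0\le U_J$. By (3), the integral in part 3 is at least $2nU_I-2nU_J=-nq(b)$. ∎

### A.2 The cost of a finite state

**Lemma 8.** *For $N\ge0$ and $T\ge2$,*

$$\log\big(T^{1-\beta}\Lambda(N,T)\big)\asymp(\log T)\,e^{-\pi^2N/\log T}.$$

*Proof.* Write $b=\Omega+\delta$. We first show that, for $0<\delta\le\pi-\Omega$,

$$q=\frac\pi2\delta+O(\delta^2),\qquad q\gtrsim\delta,\qquad1-\beta-p=\frac\delta{2\pi}\log\frac1\delta+O(\delta). \tag{4}$$

It suffices to treat small $\delta$, since $p$ and $q$ are bounded and monotone. The integrand of $q$ is $\sqrt{(b-\theta)/(\theta-\Omega)}\,(1+O(\delta))$, which gives the first two claims. For $\theta\in[b,\pi]$ put

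$$\eta(\theta)=\frac{\cos\Omega-\cos b}{\cos\Omega-\cos\theta}=\frac\delta{\theta-\Omega}+O(\delta).$$

Then

$$1-\beta-p=\frac\delta\pi+\frac1\pi\int_b^\pi\big(1-\sqrt{1-\eta}\big)\,d\theta .$$

The third claim follows from $1-\sqrt{1-\eta}=\eta/2+O(\eta^2)$ and $\int_b^\pi\eta^2d\theta=O(\delta)$.

Now set $y=\pi^2N/\log T$ and $H(\delta)=1-\beta-p-yq/\pi^2$. The lemma asserts that $\sup H\asymp e^{-y}$. By (4),

$$H(\delta)=\frac\delta{2\pi}\Big(\log\frac1\delta-y+O(1+y\delta)\Big).$$

For $\delta=e^{-y-c_1}$ with $c_1$ a large constant, we have $y\delta\le1$ and $H(\delta)\ge\delta$. This is the lower bound.

Conversely, if $H(\delta)>0$, then $q\gtrsim\delta$ forces $y\lesssim1+|\log\delta|$, so $y\delta\lesssim1$. For a constant $c_2$ we obtain

$$H(\delta)\le\frac\delta{2\pi}\Big(\log\frac1\delta-y+c_2\Big)\le\frac{e^{c_2-1-y}}{2\pi}.\qquad∎$$

## B Proof of Proposition 3

We use the Fejér–Riesz theorem: a nonnegative trigonometric polynomial of degree at most $n$ equals $|P|^2$ on the circle, with $\deg P\le n$. If it is even and strictly positive, $P$ can be chosen real and without zeros in the closed disc.

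If $N\le2$ or $T<8$, then $\Lambda\gtrsim1$ and the zero predictor suffices. Assume now that $n=N-2\ge1$ and $T\ge8$.

**Step 1: a conformal map.** For $b\in(\Omega,\pi)$, let $I'=[\cos\Omega,1]$ and $J'=[-1,\cos b]$. Let $w$ map $\widehat{\mathbb C}\setminus(I'\cup J')$ conformally onto an annulus $1<|w|<\rho$, with $I'$ corresponding to the inner circle. We use three standard facts about this two-interval condenser (see [15]).

- After a rotation, $w(\bar s)=\overline{w(s)}$ and $w>0$ on $(\cos b,\cos\Omega)$. The map extends continuously to each side of each slit.
- There are probability measures $\tau_I$ on $I'$ and $\tau_J$ on $J'$ such that $\log|w(s)|=\text{const}+\int\log|s-s'|\,d(\tau_I-\tau_J)(s')$, including on the slits.
- With $\Delta(s)=(s^2-1)(s-\cos\Omega)(s-\cos b)$, the differential $d\log w$ is a constant multiple of $ds/\sqrt\Delta$. Consequently
$$\log\rho=\pi\int_{\cos b}^{\cos\Omega}|\Delta|^{-1/2}ds\Big/\int_{\cos\Omega}^1|\Delta|^{-1/2}ds .$$

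The last expression is continuous in $b$. It tends to $0$ as $b\downarrow\Omega$ and to $\infty$ as $b\uparrow\pi$. **Choose $b$ so that $\rho^n=T$**, and let $\nu$ be the measure of Lemma 7.

As a function of $e^{i\theta}$, we have $\log|\cos\theta-\cos\varphi|=\psi_{e^{i\varphi}}+\psi_{e^{-i\varphi}}-\log2$. The second fact and Lemma 7 therefore give

$$\int\log|w(\cos\theta)|\,d(\nu-m)=2U_I-2U_J=-q(b).$$

Also $\int\log|w(\cos\theta)|\,d\nu=p(b)\log\rho$. Hence

$$\int\log|w(\cos\theta)|^n\,dm=p(b)\log T+n\,q(b). \tag{5}$$

**Step 2: a rational function comparable to $|w|^n$.** Put $\lambda=T^{-2}$ and

$$\Pi(y)=\prod_{j\ge0}(1+\lambda^jy)(1+\lambda^{j+1}/y),\qquad V(t)=\frac{\Pi(t/2)\,\Pi(1/(2t))}{\Pi(2t/T)\,\Pi(2/(Tt))}.$$

Clearly $V(1/t)=V(t)$. Since $\Pi(\lambda y)=\Pi(y)/y$, replacing $t$ by $\lambda t$ multiplies both the numerator and the denominator by $1/(\lambda t^2)$. Thus $V(\lambda t)=V(t)$, and so $V(T^2/t)=V(t)$.

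On $1\le|t|\le T$, every factor other than $1+t/2$ and $1+2t/T$ has the form $1+y$ with $|y|\le1/2$. The sum of these $|y|$ is bounded by an absolute constant. Therefore

$$|V(t)|\asymp\frac{|1+t/2|}{|1+2t/T|}\qquad(1\le|t|\le T).$$

In particular, $|V(t)|\asymp|t|$ on both boundary circles and on the segment $[1,T]$.

Set $Z(s)=V(w(s)^n)$. On opposite sides of $I'$ the values of $w^n$ are $t$ and $1/t$. On opposite sides of $J'$ they are $t$ and $T^2/t$. So $Z$ is continuous across both slits, and by Morera's theorem it is meromorphic on the sphere. Its poles are simple and lie at the $n$ solutions of $w^n=-T/2$. Hence $Z$ is a real rational function of degree $n$.

On $[-1,1]$ we have $|Z|\asymp|w|^n$. Since $Z$ is positive between the slits, it is positive on all of $[-1,1]$.

**Step 3: the weights.** Apply the Fejér–Riesz theorem to the numerator and denominator of $Z$. This gives $Z(\cos\theta)=\varepsilon^{-1}|P/Q|^2(e^{i\theta})$ for some $\varepsilon>0$. Here $P$ and $Q$ are real, have degree at most $n$, have no zeros in the closed disc, and satisfy $P(0)=Q(0)=1$.

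Since $\int\log|P/Q|\,dm=0$, equation (5) yields

$$\varepsilon\asymp T^{-p(b)}e^{-nq(b)}\le e^{2q(\pi)}\Lambda(N,T).$$

Moreover, $|P/Q|^2\lesssim\varepsilon$ on $I$ and $|P/Q|^2\lesssim T\varepsilon$ on the whole circle. Define

$$a(z)=(1-2z\cos\Omega+z^2)\,\frac{P(z)}{Q(z)} .$$

By §2, this is the error series of a stable $N$-state SSM.

**Step 4: the loss.** Let $\omega\in I$ and $r^2=1-1/T$. Subharmonicity gives $|a(re^{i\theta})|^2\le(K_r*|a|^2)(\theta)$. By (2),

$$\frac1T\sum_{k<T}|S_k(e^{i\omega})|^2\le e\int|a(e^{i\theta})|^2K_{r^2}(\theta-\omega)\,dm(\theta).$$

The integral over $I$ is $O(\varepsilon)$. For $\zeta=e^{i\theta}$ outside $I$, the nearest point of $I$ is an endpoint. Hence

$$|1-2\zeta\cos\Omega+\zeta^2|\le2|\zeta-e^{i\omega}|,\qquad\text{while}\qquad K_{r^2}(\theta-\omega)\le\frac4{T|\zeta-e^{i\omega}|^2}.$$

So the integrand is $O(\varepsilon)$ outside $I$. ∎

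## C Proof of Theorem 4

Proposition 3 gives the upper bound. For the lower bound, fix any $N$-state SSM and put $L=\mathcal L_T$ and $n=N+1$. Since $L\ge\ell_0/T=1/T$ and $\Lambda\le1$, we may assume that $T$ exceeds any given constant depending on $\Omega$.

Choose $k$ with $\lfloor T/2\rfloor\le k<T$ and $\ell_k\le2L$, and write $S=S_k$. Lemma 1 gives $L\gtrsim T^{-(1-\beta)}$. If $n>T^{1/8}$, Lemma 8 gives $\Lambda\lesssim T^{-(1-\beta)}$, and we are done. Assume from now on that $n\le T^{1/8}$.

Let $v=1$ on $I$ and $v=1/T$ elsewhere on the circle. By Lemma 1,

$$\int|S|^2v\,dm\le\beta\ell_k+4L\le6L. \tag{6}$$

**Step 1: removing the truncation.** As an identity of rational functions, valid for every $\mathbf A$,

$$S=R_1+z^{k+1}R_2,\qquad R_1=a,\qquad R_2=\mathbf C\mathbf A^k(\mathrm{Id}-z\mathbf A)^{-1}\mathbf B .$$

Here $R_i=P_i/Q$ with $Q=\det(\mathrm{Id}-z\mathbf A)$, and all three polynomials have degree at most $n$. On the circle put

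$$W=|R_1|^2+|R_2|^2,\qquad\zeta'=\zeta e^{i\pi/(k+1)}.$$

Then $|\zeta'-\zeta|\le2\pi/T$ and $(\zeta')^{k+1}=-\zeta^{k+1}$.

Let $E$ consist of the points $\zeta$ of the circle that satisfy $v(\zeta)\ne v(\zeta')$ or lie within $200n/T$ of a zero of $P_1$, $P_2$ or $Q$. We omit $P_2$ if it vanishes identically. Then

$$m(E)\lesssim n^2/T\le T^{-3/4}.$$

For $\zeta\notin E$ and each such zero $\xi$, the ratio $(\zeta'-\xi)/(\zeta-\xi)$ lies within $\pi/(100n)$ of $1$. Multiplying at most $2n$ of these ratios or their inverses gives $|R_i(\zeta')-R_i(\zeta)|\le|R_i(\zeta)|/10$.

It follows that the vector $(S(\zeta),S(\zeta'))$ lies within $\sqrt{2W(\zeta)}/10$ of

$$\big(R_1(\zeta)+\zeta^{k+1}R_2(\zeta),\ R_1(\zeta)-\zeta^{k+1}R_2(\zeta)\big),$$

whose norm is $\sqrt{2W(\zeta)}$. Hence $W(\zeta)\le|S(\zeta)|^2+|S(\zeta')|^2$ off $E$. By (6),

$$\int_{E^c}Wv\,dm\le12L. \tag{7}$$

**Step 2: using the degree.** By the Fejér–Riesz theorem, $W=|P/Q|^2$ for a polynomial $P$ of degree at most $n$. Put $M=\int\log W\,dm$. Since $|S|^2\le2W$ and $S(0)=1$, Jensen's formula gives $M\ge-\log2$. This does not require stability.

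Fix $b\in[\Omega,\pi]$, and let $d\nu=g\,dm$ be as in Lemma 7. By (3), $\|\log W-M\|_{L^6(m)}\lesssim n$. Hölder's inequality gives

$$\nu(E)\lesssim m(E)^{1/3}\lesssim T^{-1/4},\qquad\int_E|\log W-M|\,d\nu\lesssim n\,m(E)^{1/6}\lesssim1 .$$

By part 3 of Lemma 7,

$$\begin{aligned}\int_{E^c}\log W\,d\nu&=\nu(E^c)M+\int(\log W-M)\,d\nu-\int_E(\log W-M)\,d\nu\\&\ge-nq(b)-O(1).\end{aligned}\tag{8}$$

**Step 3: conclusion.** We have $\int_{E^c}\log v\,d\nu\ge-p(b)\log T$. Also $\int\log^+g\,d\nu\lesssim1$, because $g$ is bounded in $L^{3/2}$. Combining (7), Jensen's inequality and (8),

$$12L\ge\int_{E^c}\frac{Wv}g\,d\nu\ge\nu(E^c)\exp\left(-\frac{nq(b)+p(b)\log T+O(1)}{\nu(E^c)}\right).$$

The numerator in the exponent is $O(T^{1/8})$, while $\nu(E^c)=1-O(T^{-1/4})$. Replacing $\nu(E^c)$ by $1$ therefore costs only a constant factor. So does replacing $n$ by $N$, since $q(b)\le q(\pi)$. Thus

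$$L\gtrsim T^{-p(b)}e^{-Nq(b)}$$

uniformly in $b$. Taking the supremum over $b$ proves the theorem. ∎

## D Proof of Proposition 6

Suppose that $\mathcal L_T\to0$. By Lemma 1, $\sum_{j<T}a_j^2=o(T)$, so $a$ is analytic in the unit disc. Cesàro convergence implies Abel convergence, so $(1-r^2)\sum_kr^{2k}\ell_k\to0$ as $r\uparrow1$. Since $K_r*\mu\gtrsim1$ on $I$, identity (2) gives

$$\int_I|a(re^{i\theta})|^2\,dm\to0 .$$

Take a small open disc $\mathcal O$ centered at $1$ whose points have arguments in $I$. On $\mathcal O$, define $\tilde a=a$ inside the unit circle and $\tilde a=0$ elsewhere. The last display shows that $\tilde a$ is integrable. For $\chi\in C_c^\infty(\mathcal O)$, Stokes' theorem gives

$$\int\tilde a\,\bar\partial\chi\,dx\,dy=\lim_{r\uparrow1}\frac1{2i}\oint_{|z|=r}a\chi\,dz=0 .$$

By Weyl's lemma, $\tilde a$ agrees almost everywhere with a holomorphic function on $\mathcal O$. That function vanishes on an open set, so $a\equiv0$. This contradicts $a_0=1$. ∎
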